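# A Single-Divergence Proof of $Q^*$-Sufficiency for Multi-View Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-View Reinforcement Learning (MVRL), an agent acts on a latent state inferred from several sensors. Hwang et al. (2023) learn this state with a total correlation objective, and their main theorem asserts that the optimal latent state is $Q^*$-sufficient. In this paper, we give a short proof that needs no auxiliary lemmas. Its only information-theoretic input is that a Kullback–Leibler divergence is nonnegative and vanishes only between equal distributions. As in the original proof, "optimal" means that the objective attains its information-theoretic upper bound. This qualification cannot simply be dropped: a six-state example shows that the statement is false for arbitrary global maximizers.

## 1. Introduction

An agent with many sensors has to compress what it observes. The compression is harmful if it merges situations that call for different decisions. A standard safeguard is $Q^*$-sufficiency (Li et al., 2006; Rakelly et al., 2021), which requires states with the same representation to have the same optimal action values.

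Hwang et al. (2023, Theorem 1) give this guarantee for the Total Correlation (TC) objective of their method, Fuse2Control. Their proof passes through three lemmas on Mutual Information (MI) and TC, and then takes a long-time limit inside an expectation over trajectories.

In this paper, we replace that argument with a comparison of two ways to generate one transition. The environment draws the next state and then its views. A predictor that sees only the latent state and the action draws the views first and then infers the state. The shortfall of the objective bounds the Kullback–Leibler (KL) divergence between the two procedures. When the shortfall is zero they agree, so states that share a latent value have the same dynamics.

The original proof identifies maximizing the objective with attaining a certain upper bound. We prove the theorem in that sense, for discrete and continuous spaces and for stochastic encoders. We do not prove it for maximizers that fall short of the bound, because it is false for them (Section 5).

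## 2. Related Work

**Multi-view learning** TC is due to Watanabe (1960). Hwang et al. (2021) used it to learn multi-view representations, and Hwang et al. (2023) extended the objective to control. The theorem studied here belongs to the latter work, whose proof is the only earlier one we know.

**Sufficient representations in RL** Li et al. (2006) studied abstractions that preserve $Q^*$. In fully observed problems, Rakelly et al. (2021) proved sufficiency for a forward MI objective and gave counterexamples for two other objectives. Our last step, that equal dynamics give equal values, is an elementary case of the reasoning behind bisimulation (Givan et al., 2003).

**Information loss and recovery** The link between lossless processing and sufficiency goes back to Kullback & Leibler (1951). Reversing a channel by Bayes' rule, and bounding the recovery error by the lost information, is also classical; see Li & Winter (2018, "The classical case"). The closest precedent in control is Shu et al. (2020, Lemma 1), who bound the KL prediction error of a deterministic encoder by an MI gap. We do not claim this device as new. Our contribution is to apply it directly to the TC objective, where it replaces all three lemmas. None of these results is assumed below.

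## 3. Background

**MV-POMDP** In a multi-view partially observable Markov decision process, a hidden state starts from $p_0$ and evolves by $T(s'|s,a)$. It emits $V$ views $\vec o=\{o^v\}_{v=1}^V$ with distribution $\Omega(\vec o|s)$, independently given $s$. Data are collected by a policy $\pi_D(a_t|\vec o_{\le t})$ and encoded by $p_\theta(\hat s_t|\vec o_t,\hat s_{t-1},a_{t-1})$. We write $p$ for all marginals and conditionals of the resulting process.

Following Hwang et al. (2023), $\pi_D$ is *ergodic* if $p(s_t=\mathrm s)$ has a positive limit for every state $\mathrm s$. It has *full support* if $\pi_D(a|\vec o_{\le t})>0$ for all actions and histories. In continuous spaces these quantities are densities.

**Total correlation objective** The TC of several random variables is the KL divergence between their joint distribution and the product of their marginals. Conditional TC is the expected divergence between the corresponding conditional distributions, so it is nonnegative. With $\langle\hat S_{t-1},A_{t-1}\rangle$ counted as one variable, the objective and its upper bound are

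$$J_t\triangleq TC(\langle\hat S_{t-1},A_{t-1}\rangle,\vec O_t)-TC(\langle\hat S_{t-1},A_{t-1}\rangle,\vec O_t\mid\hat S_t),\tag{1}$$

$$C_t\triangleq I(S_{t-1},A_{t-1};S_t)+TC(\vec O_t).\tag{2}$$

These are Eqs. (4) and (16) of Hwang et al. (2023). The bound $C_t$ does not depend on the encoder.

**$Q^*$-sufficiency** As in that work, a reward $r(s)$ is collected on entering a state. For a stationary policy $\pi$ and a finite or infinite horizon $H$, let

$$Q^\pi(\mathrm s,\mathrm a)=\mathbb E_\pi\Big[\textstyle\sum_{i=1}^H\gamma^{i-1}r(s_i)\,\Big|\,s_0=\mathrm s,\ a_0=\mathrm a\Big],$$

and let $Q^*=Q^{\pi^*}$ for an optimal stationary policy $\pi^*$. The representation of a state is the distribution

$$\hat\mu(\mathrm s)\triangleq\lim_{t\to\infty}p(\hat s_t|s_t=\mathrm s).$$

We take this limit in total variation. This covers pointwise convergence of probability densities or mass functions $q_t\to q$, since then $\int(q-q_t)_+\to0$ by dominated convergence (Scheffé, 1947).

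The representation is *$Q^*$-sufficient* if $\hat\mu(\mathrm s^{(1)})=\hat\mu(\mathrm s^{(2)})$ implies $Q^*(\mathrm s^{(1)},\mathrm a)=Q^*(\mathrm s^{(2)},\mathrm a)$ for all actions and all rewards for which the values are defined. In continuous spaces, this refers to states outside one null set and to almost every action (see Section A.2). In discrete spaces there are no exceptions.

## 4. Method

We first describe the idea and state the theorem (Section 4.1). We then compare the hypothesis and the argument with the original ones (Section 4.2).

### 4.1. Predict-and-Decode Approach to Sufficiency

Given the current $(s,\hat s,a)$, consider two ways to generate the next state and views:

1. **Transition, then observe.** Draw $s'\sim T(\cdot|s,a)$ and then $\vec o\,'\sim\Omega(\cdot|s')$.
2. **Predict, then decode.** Draw $\vec o\,'\sim p(\cdot|\hat s,a)$ and then $s'\sim p(\cdot|\vec o\,')$.

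The second procedure never looks at $s$. If the two agree, the dynamics can therefore be read off from $\hat s$ and $a$. Bayes' rule shows that their divergence is at most $C_{t+1}-J_{t+1}$, which leads to the theorem.

**Theorem 1** (Hwang et al., 2023). *Let $\pi_D$ be ergodic with full support. Suppose that the encoder maximizes the objective, in the sense that $J_t=C_t<\infty$ for all $t>0$. Then $\hat\mu$ is $Q^*$-sufficient.*

*Proof.* The complete argument is in Section A.1. □

### 4.2. Connection to the Original Proof

**The hypothesis** The original statement says only that the encoder maximizes $J_t$. However, the proof of its Lemma 2 takes the global optimum to attain $C_t$, and its Lemma 3 cancels MI terms, which requires them to be finite. Theorem 1 makes these two conditions explicit.

When $C_t<\infty$, Eq. (4) below shows that every encoder has $J_t\le C_t$. Thus, if some available encoder attains the bound, every maximizer does, and the original wording holds as written. For example, if the complete views determine the state, then $\hat s_t=s_t$ attains the bound: the two procedures coincide and the conditional TC is zero.

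**The argument** The original proof establishes two data processing inequalities, decomposes both TC terms, and applies the chain rule again to obtain a vanishing conditional MI. It then replaces $p(\hat s_t|s_t)$ by its limit in an expectation whose integrand also varies with $t$. Here, Eq. (4) replaces all of the information calculus. No limit is interchanged, because the two states are compared at one finite time.

The shorter proof also uses less. It needs only the first term of Eq. (1) to equal $C_t<\infty$, and only for infinitely many $t$. It also applies whenever $\hat\mu(\mathrm s^{(1)})$ and $\hat\mu(\mathrm s^{(2)})$ are not mutually singular, even if they differ.

## 5. Examples

To see whether attaining $C_t$ matters, we construct an environment in which a global maximizer over all encoders is not $Q^*$-sufficient.

**Setup** The state is $(b,u)\in\{0,1\}\times\{1,2,3\}$ and the reward is $r(b,u)=b$. There are two actions, chosen uniformly, which have no effect. The next $u$ is an independent uniform draw, and the next $b$ equals $1$ with probability $f(u)$, where

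$$f(1)=0,\qquad f(2)=\tfrac13,\qquad f(3)=1.$$

Initially, $u$ is uniform and $b$ is an independent Bernoulli$(4/9)$ variable. This distribution is stationary and positive, so $\pi_D$ is ergodic with full support.

**Multi-view observations** The first view is $b$. The second view $y$ equals $u$, except that $u=3$ is reported as $y=1$ with probability $1/2$. The $6\times6$ observation matrix is invertible.

**Results** The view $y_t$ is independent of $b_t$ and the past, taken jointly. Hence every encoder satisfies

$$J_t\le I(\hat S_{t-1},A_{t-1};B_t)\le I(\vec O_{<t},A_{<t};B_t),$$

by dropping the conditional TC and applying data processing. The right-hand side does not depend on the encoder.

The encoder $\hat s_t=(b_t,\mathbf 1[y_t=3])$ makes both inequalities tight:

1. Given $\hat s_t$, the view $b_t$ is constant and $y_t$ is independent of the past. So the conditional TC is zero.
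2. Given the past views and actions, $b_t=1$ has probability $\mathbb E[f(u_{t-1})|y_{t-1}]$. This equals $\frac13,\frac13,1$ for $y_{t-1}=1,2,3$, so it is a function of $\hat s_{t-1}$.

This encoder is therefore a global maximizer for every $t>0$. Yet it maps both $(b,1)$ and $(b,2)$ to $(b,0)$, while

$$Q^*((b,2),\mathrm a)-Q^*((b,1),\mathrm a)=f(2)-f(1)=\tfrac13,$$

since all rewards after the first have mean $4/9$ from either state.

**Ablation study** Finiteness of $C_t$ cannot be dropped either. Let actions be uniform on $[0,1]$, and append $w_t=a_{t-1}$ to the state, the views and the latent state, with $w_0$ independent and uniform. Then $J_t=C_t=\infty$, but $(b,1,w)$ and $(b,2,w)$ are still merged.

Nor can the limit defining $\hat\mu$ be relaxed to a weak limit. In the six-state environment, make the second view exact and take $\hat s_t=2^{-t}(1,b_t,u_t)$, which can be computed recursively. This encoder attains $C_t$, but every state has the same weak limit, the point mass at the origin.

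## 6. Conclusion

We proved the $Q^*$-sufficiency theorem of Hwang et al. (2023) by computing one KL divergence. An encoder that attains the upper bound determines the true transition distribution, and hence the action values. Global optimality alone does not guarantee this, even when the observation matrix is invertible.

# Supplementary Material

## A. $Q^*$-Sufficiency Analysis

### A.1. Proof of Theorem 1

**The latent state determines the dynamics** Fix $t\ge0$. Write $s,\hat s,a$ for the variables at time $t$ and $s',\vec o\,'$ for those at time $t+1$. Their true joint distribution and its predict-and-decode counterpart are

$$P=p(s,\hat s,a)\,T(s'|s,a)\,\Omega(\vec o\,'|s'),\qquad \tilde P=p(s,\hat s,a)\,p(\vec o\,'|\hat s,a)\,p(s'|\vec o\,').\tag{3}$$

By Bayes' rule, their densities relative to the product $p(s,\hat s,a)\,p(s',\vec o\,')$ are $T(s'|s,a)/p(s')$ and $p(\vec o\,'|\hat s,a)/p(\vec o\,')$, respectively. Hence

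$$\begin{aligned}
D_{KL}[P\|\tilde P]
&=\mathbb E_P\left[\ln\frac{T(s'|s,a)}{p(s')}+\ln\frac{p(\vec o\,')}{\prod_v p(o'^{\,v})}-\ln\frac{p(\vec o\,'|\hat s,a)}{\prod_v p(o'^{\,v})}\right]\\
&=C_{t+1}-TC(\langle\hat S_t,A_t\rangle,\vec O_{t+1})\ \le\ C_{t+1}-J_{t+1}.
\end{aligned}\tag{4}$$

The right-hand side is zero, so $P=\tilde P$. Integrating out $\vec o\,'$ gives

$$p(s,\hat s,a)\,T(s'|s,a)=p(s,\hat s,a)\,K_t(s'|\hat s,a),\tag{5}$$

where $K_t(s'|\hat s,a)\triangleq\int p(\vec o\,'|\hat s,a)\,p(s'|\vec o\,')\,d\vec o\,'$ does not involve $s$.

**Merged states share a latent value** The factor $p(a|s,\hat s)=\mathbb E[\pi_D(a|\vec O_{\le t})\mid s,\hat s]$ is positive by full support. So Eq. (5) says that, for almost every $s$ with $p(s_t=s)>0$, the distribution $p(\hat s_t|s_t=s)$ is concentrated on

$$Z_t(s)\triangleq\{\hat s:\ K_t(\cdot|\hat s,a)=T(\cdot|s,a)\text{ for almost every }a\}.$$

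Discard the exceptional states for all $t$. They form a null set, which is empty in the discrete case.

Now let $\hat\mu(\mathrm s^{(1)})=\hat\mu(\mathrm s^{(2)})$. For large $t$, both $p(s_t=\mathrm s^{(i)})$ are positive by ergodicity, and the two distributions $p(\hat s_t|s_t=\mathrm s^{(i)})$ are at total variation distance less than $1$. They cannot then be concentrated on disjoint sets, so some $\hat s$ lies in $Z_t(\mathrm s^{(1)})\cap Z_t(\mathrm s^{(2)})$. Thus, for almost every action (every action in the discrete case),

$$T(\cdot|\mathrm s^{(1)},\mathrm a)=K_t(\cdot|\hat s,\mathrm a)=T(\cdot|\mathrm s^{(2)},\mathrm a).$$

**Equal dynamics give equal values** By the Markov property,

$$Q^*(\mathrm s,\mathrm a)=\int T(s'|\mathrm s,\mathrm a)\ \mathbb E_{\pi^*}\Big[\textstyle\sum_{i=1}^H\gamma^{i-1}r(s_i)\,\Big|\,s_1=s'\Big]\,ds'$$

depends on $(\mathrm s,\mathrm a)$ only through $T(\cdot|\mathrm s,\mathrm a)$. Therefore $Q^*(\mathrm s^{(1)},\mathrm a)=Q^*(\mathrm s^{(2)},\mathrm a)$. □

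### A.2. Note on Continuous Spaces

**Density ratios** The proof applies on standard Borel spaces, with ratios read as Radon–Nikodym derivatives. In particular, deterministic views and encoders are allowed. Since $C_{t+1}<\infty$, the first two ratios in Eq. (4) exist and have integrable logarithms, so the expectation may be split. The ratio $p(\vec o\,'|\hat s,a)/p(\vec o\,')$ also exists, because absolute continuity of $P$ with respect to the product passes to marginals.

**Null sets** The almost-everywhere convention is inherent in the statement. Changing $T$ on a null set of state-action pairs leaves the data and the objective unchanged, but can change $Q^*$ at those pairs. If the spaces are Euclidean and the densities in Eq. (5) are continuous, that equation holds at every point, and the proof has no exceptional states or actions.
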